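# Trimming Bias Correction with Many Covariate Cells: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When probability weights pile up near zero, Ma and Wang (2020) improve the inverse probability weighting (IPW) estimator by trimming it and then removing the trimming bias. Their first step has a fixed number of parameters. We determine how far the improvement extends when the covariate takes $K$ values and each cell has its own unknown weight $e(X)$. Assume that outcomes are bounded, that their mean given the weight is $\beta$-Hölder, and that $\mathbb P[e(X)\le x]\asymp x^{\gamma-1}$ down to $x=1/n$, with $1<\gamma<2$. For $4\log_2 n\le K\le n/(\log n)^{2\beta+4}$, the minimax root mean squared error has exact order
$$
n^{-\frac{\beta+\gamma-1}{2\beta+\gamma}}+\Big(\frac{K}{n\log K}\Big)^{\frac{\beta+\gamma-1}{\beta+\gamma}}.
$$
For $\beta>0$, the rate available with known weights therefore survives if and only if $K\lesssim n^{\beta/(2\beta+\gamma)}\log n$, which is always below $\sqrt n$. We also find the exact rate when the cell means themselves are a smooth function of the weight. This stronger condition brings no gain in rate with known weights, yet for $\beta>0$ it tolerates polynomially more cells. One estimator, tuned to the class at hand, attains both rates without estimating any probability weight.

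## 1 Introduction

The mean of an outcome $Y$ that is observed only when $D=1$ is commonly recovered from $\theta_0=\mathbb E[DY/e(X)]$, where $e(X)=\mathbb P[D=1|X]$. Suppose that $\mathbb P[e(X)\le x]$ behaves like $x^{\gamma-1}$ with $1<\gamma<2$. The IPW estimator then typically has infinite variance and an error of order $n^{-(\gamma-1)/\gamma}$.

Ma and Wang (2020) show that one can do better if $\mathbb E[Y|e(X),D=1]$ has $\beta$ continuous derivatives in the weight. They discard small weights and restore the lost contribution by a local polynomial regression on the weight. As the threshold grows to the limit allowed by their Theorem 3, the order of the error approaches
$$
r_n=n^{-\frac{\beta+\gamma-1}{2\beta+\gamma}}. \tag{1}
$$
Their weights come from a parametric model of fixed dimension, whose estimation error is negligible because the second step is slower than $\sqrt n$.

In this paper, we ask how large the first step can be before this improvement is lost to every estimator. We study the saturated model, in which $X$ takes $K$ values and both the cell probabilities and the weights are unknown. Such models arise from interacted discrete controls, and fine cells are themselves a common source of small weights. For bounded outcomes, a two-sided polynomial tail bound, and $4\log_2n\le K\le n/(\log n)^{2\beta+4}$, we find the minimax risk up to constants. There are three findings.

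First, under smoothness of $\mathbb E[Y|e(X),D=1]$, unknown weights add
$$
\Big(\frac{K}{n\log K}\Big)^{\frac{\beta+\gamma-1}{\beta+\gamma}}
$$
to the error (1). Under strict overlap, standard estimators keep the $\sqrt n$ rate with $K\asymp\sqrt n$ cells, and one might expect a slower target rate to leave room for more. In fact it leaves room for fewer. For $\beta>0$, the limit is $K\asymp n^{\beta/(2\beta+\gamma)}\log n$.

Second, it matters which regression is smooth. The condition above restricts only the average outcome over each level set of the weight. If $\mathbb E[Y|X,D=1]$ is itself a smooth function of $e(X)$, the rate with known weights is still (1). The tolerable number of cells, however, rises to $n^{2\beta/(2\beta+\gamma)}$ for $0<\beta\le1$, and to $n^{(\beta+1)/(2\beta+\gamma)}\log n$ for $\beta>1$.

Third, the regression on the weight can be carried out even though many cells contain no treated unit. We choose a kernel whose local polynomial moments can be estimated directly from cell counts. The errors caused by small cells then amount to one common perturbation of the cell probabilities, and this structure yields both upper bounds.

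Our work belongs to the literature on limited overlap that follows Khan and Tamer (2010). Sasaki and Ura (2022) and Ma, Sant'Anna, Sasaki and Ura (2023) develop related trimming bias corrections. Dorn (2025) gives the nuisance rates under which Wald intervals for thresholded doubly robust estimators are valid, whereas our lower bounds apply to all procedures. Hong, Leung and Li (2020) treat finitely many strata, and Lee and Weidner (2021) bound treatment effects by pooling small groups of observations. Optimal estimation under a smooth regression and a thinning design is studied by Gaïffas (2005), Armstrong and Kolesár (2021), Mou, Ding, Wainwright and Bartlett (2023), and Shirota (2026). The known-weight benchmark (1) is a result of that familiar kind. Bonvini, Kennedy, Dukes and Balakrishnan (2024) exploit smoothness in the propensity score in structure-agnostic models with overlap.

That unknown weights can be costly goes back to Robins and Ritov (1997). The closest paper to ours is Zeng, Balakrishnan, Han and Kennedy (2024). With $K$ cells and strict overlap, they bound the error above by $n^{-1/2}+K/n$ and below by $n^{-1/2}+K/(n\log n)$. We adapt their construction for the $K/(n\log n)$ term in Theorem 1(iii). To our knowledge, the other $K$-dependent rates, the gap between the two smoothness conditions, and the thresholds for $K$ are new.

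We use the duality between polynomial approximation and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Jiao, Venkat, Han and Weissman, 2015). Our count correction is modeled on the Chebyshev estimator of Wu and Yang (2019), a device that Ma, Zhu, Jiao and Wainwright (2022) brought to off-policy evaluation.

Section 2 states the assumptions and the minimax rates. Section 3 constructs the estimator, and Section 4 concludes. All proofs are in the Appendix.

## 2 Minimax Rates

We observe $n$ independent copies of $(Y,D,X)$, with $|Y|\le1$, $D\in\{0,1\}$ and $X\in\{1,\dots,K\}$. Write
$$
p_k=\mathbb P[X=k],\qquad e_k=\mathbb P[D=1|X=k],\qquad m_k=\mathbb E[Y|X=k,D=1],
$$
so that $\theta_0=\sum_kp_km_k$. Cells with $p_k=0$ are ignored.

Throughout, $\gamma\in(1,2)$, $\beta\ge0$ and $C_0\ge4$ are fixed. The positive constants $c$ and $C$ may change from line to line. They depend only on $(\beta,\gamma,C_0)$, as do the constants implicit in $\lesssim$ and $\asymp$.

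### 2.1 Tail Behavior and Smoothness

A distribution with finite support cannot be regularly varying at zero. We therefore impose two-sided polynomial bounds, as Dorn (2025) does, and require the lower bound only down to $1/n$.

**Assumption 1. (Polynomial Tail)** *The function $G(x)=\mathbb P[e(X)\le x]$ satisfies $G(x)\le C_0x^{\gamma-1}$ for $x\ge0$, and $G(x)\ge x^{\gamma-1}/C_0$ for $1/n\le x\le1$.*

The upper bound limits the mass that trimming removes. The lower bound supplies nearby observations from which to extrapolate.

Let $\ell=\max\{\lceil\beta\rceil-1,0\}$. Let $\mathcal H^\beta$ consist of the functions $\mu$ on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $C_0$ and satisfy $|\mu^{(\ell)}(x)-\mu^{(\ell)}(x')|\le C_0|x-x'|^{\beta-\ell}$. The case $\beta=0$ imposes no smoothness.

**Assumption 2. (Smoothness)** *For some $\mu\in\mathcal H^\beta$, one of the following holds.*

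*(a) Average smoothness: $\mathbb E[Y|e(X),D=1]=\mu(e(X))$.*

*(b) Cellwise smoothness: $m_k=\mu(e_k)$ for every $k$.*

Part (a) is the Hölder version of the condition in Theorem 3 of Ma and Wang (2020), where a regression of order $p$ corresponds to $\beta=p+1$. Since $D$ and $X$ are independent given $e(X)$, it says that $\mathbb E[m_X|e(X)]=\mu(e(X))$. Part (b) implies (a), and adds that cells sharing a weight also share a mean. That is a substantive restriction whenever $e(X)$ reduces the covariates.

Let $\mathcal P_{\rm avg}$ and $\mathcal P_{\rm cell}$ be the sets of distributions satisfying Assumption 1 together with Assumption 2(a) and 2(b), respectively. Define
$$
\mathsf R(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\big(\mathbb E_P[(\hat\theta-\theta_0)^2]\big)^{1/2}.
$$
Estimators may be randomized. By Jensen's inequality, this does not affect $\mathsf R$.

### 2.2 Known Probability Weights

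Put $h_n=n^{-1/(2\beta+\gamma)}$, so that $r_n=h_n^{\beta+\gamma-1}=(h_n^{\gamma-2}/n)^{1/2}$.

**Proposition 1. (Benchmark)** *Let $K\ge4\log_2n$, and let $n$ be sufficiently large. If the estimator may use $e_1,\dots,e_K$, the minimax risk is of order $r_n$ over both $\mathcal P_{\rm avg}$ and $\mathcal P_{\rm cell}$.*

With a polynomial tail, condition (iv) of Ma and Wang's Theorem 3 reads $b_n=o(h_n)$, where $b_n$ is the trimming threshold. Their trimmed estimator has standard deviation of order $(b_n^{\gamma-2}/n)^{1/2}$. Thus $r_n$ is the boundary of the rates that their theorem delivers.

### 2.3 Unknown Probability Weights

Our main result covers the range
$$
4\log_2n\le K\le n/(\log n)^{2\beta+4}. \tag{2}
$$
Let $K_n^*=nh_n^\gamma=n^{2\beta/(2\beta+\gamma)}$. This is the order of the number of treated units with weights below $h_n$.

**Theorem 1. (Minimax Rates)** *Let $n$ be sufficiently large, and let $K$ satisfy (2).*

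*(i) For every $\beta\ge0$,*
$$
\mathsf R(\mathcal P_{\rm avg})\asymp r_n+\Big(\frac K{n\log K}\Big)^{\frac{\beta+\gamma-1}{\beta+\gamma}}.
$$

*(ii) For $0\le\beta\le1$,*
$$
\mathsf R(\mathcal P_{\rm cell})\asymp r_n+\Big(\frac K{n\log(2+K/K_n^*)}\Big)^{\frac{\beta+\gamma-1}{\gamma}}.
$$

*(iii) For $\beta>1$,*
$$
\mathsf R(\mathcal P_{\rm cell})\asymp r_n+\frac K{n\log n}.
$$

*In each case, every estimator errs by at least $c$ times the displayed rate with probability at least $1/3$ under some distribution in the class.*

The exponents have a simple explanation if we ignore logarithms. A cell with weight near $\delta$ and probability $1/(n\delta)$ contains about one treated unit, which is too few to reveal its weight. A total probability of $K/(n\delta)$ can be hidden in such cells.

Under average smoothness, hidden cells may have means of order one, provided that they share their weights with large cells. The large cells can have probability $\delta^{\gamma-1}$, so the regression on the weight moves by only $K/(n\delta^\gamma)$. Smoothness permits this when $K/(n\delta^\gamma)\le\delta^\beta$. The smallest such $\delta$ gives (i).

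Under cellwise smoothness, the hidden means can themselves move by only $\delta^\beta$. The resulting error is $K\delta^{\beta-1}/n$. For $\beta<1$ the worst $\delta$ is the smallest one that the tail bound allows, namely $(K/n)^{1/\gamma}$. For $\beta>1$ the worst $\delta$ is of order one. This produces the change of regime between (ii) and (iii).

**Corollary 1. (Tolerable Number of Cells)** *Let $\beta>0$, and let $K=K_n$ satisfy (2). The rate $r_n$ is attainable uniformly with unknown weights if and only if*
$$
K_n\lesssim
\begin{cases}
n^{\beta/(2\beta+\gamma)}\log n&\text{over }\mathcal P_{\rm avg},\\
n^{2\beta/(2\beta+\gamma)}&\text{over }\mathcal P_{\rm cell},\ \beta\le1,\\
n^{(\beta+1)/(2\beta+\gamma)}\log n&\text{over }\mathcal P_{\rm cell},\ \beta>1.
\end{cases}
$$

This follows by comparing the two terms in each part of Theorem 1. For $\beta=0$, the benchmark $r_n$ is the rate of the untrimmed IPW estimator, and it is lost throughout the range (2). The table illustrates the results for $\gamma=3/2$.

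| $\beta$ | Known-weight rate | Tolerable $K$, average | Tolerable $K$, cellwise | $\mathsf R(\mathcal P_{\rm avg})$ at $K\asymp\sqrt n$ |
|---|---|---|---|---|
| 0 | $n^{-1/3}$ | none in (2) | none in (2) | $(\sqrt n\log n)^{-1/3}$ |
| 1 | $n^{-3/7}$ | $n^{2/7}\log n$ | $n^{4/7}$ | $(\sqrt n\log n)^{-3/5}$ |
| 2 | $n^{-5/11}$ | $n^{4/11}\log n$ | $n^{6/11}\log n$ | $(\sqrt n\log n)^{-5/7}$ |

**Remark 1. (Confidence Intervals)** Fix $\alpha\in(0,1/3)$. Among intervals with coverage $1-\alpha$ over the whole class, the smallest worst-case expected length also has the order in Theorem 1, with constants depending on $\alpha$. The upper bound is Chebyshev's inequality. For the lower bound, apply the last assertion of the theorem to the midpoint of the interval. $\parallel$

## 3 Bias Correction without Estimated Weights

Fix a threshold $b\in(0,1)$, and set
$$
d=2\ell+4,\qquad\kappa(x)=(1+x)^{1-d}.
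$$
We trim softly, retaining the fraction $1-\kappa(e_k/b)$ of cell $k$. The remainder is imputed by a local polynomial regression with kernel $\kappa$.

To see why this kernel is useful, pool the treated units of a cell with units sampled at rate $b$ regardless of treatment. The expected share of the latter is $s_k=b/(e_k+b)$, and
$$
(e_k/b)^i\kappa(e_k/b)=(1-s_k)^is_k^{d-1-i}.
$$
Every moment needed for the regression is therefore a polynomial in $s_k$. It has an unbiased estimator once the pool has $d$ members.

### 3.1 Correcting the Counts

Pools with fewer members cannot be used. We compensate for them by adjusting the counts of the other small pools.

Let $L\ge1$ be an integer, and let $T_L$ be the Chebyshev polynomial of degree $L$. With $z=\lambda/(8dL)$, define the polynomials
$$
\Phi(\lambda)=\frac{1-T_L(1-2z)}{2L^2z},\qquad
\Psi(\lambda)=\lambda\Big(\sum_{j=0}^{d-1}\frac{\lambda^j}{j!}\Big)\big\{1-(1-\Phi(\lambda))^d\big\}.
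$$
The corrected count is $g(j)=j-\Psi^{(j)}(0)$, for $j=0,1,2,\dots$.

**Lemma 1. (Corrected Counts)** *We have $g(j)=0$ for $j\le d$. There is a constant $C_1\ge2$ such that $|g(j)-j|\le C_1^L$ for all $j$. If $M$ is Poisson with any mean $\lambda>0$, then*
$$
|\mathbb E[g(M)]-\lambda|\le C\min\{\lambda,1/L\}.
$$

### 3.2 The Estimator

Below, $(N)_i$ is the falling factorial and $0/0=0$. The constant $C_2$ depends only on $(\beta,\gamma,C_0)$ and is specified in Appendix A.2.

**Algorithm 1. (Bias Correction from Cell Counts)**

**Step 1.** Let $\bar n=n/6$. Draw three independent Poisson sample sizes with means $\bar n$, $\bar n$ and $b\bar n$. If their sum exceeds $n$, report zero. Otherwise take three disjoint subsamples of these sizes.

**Step 2.** For cell $k$, let $N_k$ be the number of treated units in the first subsample, and let $\bar Y_k$ be their mean outcome, with $\bar Y_k=0$ if $N_k=0$. Let $W_k$ and $V_k$ count all units of the cell in the second and third subsamples. Put $M_k=N_k+V_k$ and
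$$
H_{ik}=\frac{(N_k)_i(V_k)_{d-i}}{(M_k)_d}\quad\text{if }M_k\ge d,\qquad H_{ik}=0\quad\text{otherwise}.
$$

**Step 3.** Compute the trimmed estimator and an estimate of the probability left unaccounted for:
$$
\hat A=\frac1{\bar nb}\sum_k\Big\{g(M_k)\Big(\frac{V_k}{M_k}-H_{0k}\Big)+bW_k-V_k\Big\}\bar Y_k,\qquad
\hat Q=\frac1{\bar nb}\sum_k\{M_k-g(M_k)\}\frac{V_k}{M_k}.
$$

**Step 4.** Compute the regression moments
$$
\hat v_i=\frac1{\bar nb}\sum_kg(M_k)H_{ik}\quad(0\le i\le2\ell+1),\qquad
\hat y_i=\frac1{\bar nb}\sum_kg(M_k)H_{i+1,k}\bar Y_k\quad(0\le i\le\ell).
$$
Let $\hat\Gamma=(\hat v_{i+j+1})_{0\le i,j\le\ell}$. Let $\hat\xi$ be $\hat\Gamma^{-1}\hat y$ with each coordinate clipped to $[-C_2,C_2]$, and set $\hat\xi=0$ if $\hat\Gamma$ is singular. Report
$$
\hat\theta=\hat A+\sum_{i=0}^\ell\hat v_i\hat\xi_i+\hat Q\hat\xi_0.\qquad\parallel
$$

The middle term of $\hat\theta$ is the counterpart of Ma and Wang's bias correction. The last term assigns the fitted intercept to the unaccounted probability. In $\hat A$, the quantity $bW_k-V_k$ has mean zero and serves to reduce the variance.

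### 3.3 Bias, Variance and the Choice of Threshold

**Theorem 2. (Risk of the Estimator)** *There is a constant $c_0>0$ such that, if $1/n\le b\le c_0$ and $K\le c_0nLb^\gamma$, then for every $P\in\mathcal P_{\rm avg}$,*
$$
\big(\mathbb E_P[(\hat\theta-\theta_0)^2]\big)^{1/2}\lesssim b^{\beta+\gamma-1}+\sqrt{\frac{b^{\gamma-2}}n}+\frac{C_1^L\sqrt K}{nb}+\frac K{nLb}. \tag{3}
$$
*For $P\in\mathcal P_{\rm cell}$, the last term may be multiplied by $b^{\min\{\beta,1\}}$.*

The first two terms are the bias and standard deviation that would arise with known weights. The last two are the cost of the first step. Both decrease in $b$, so a large first step calls for heavier trimming. Over $\mathcal P_{\rm avg}$, a rate-optimal threshold is
$$
b\asymp\max\Big\{h_n,\Big(\frac K{n\log K}\Big)^{1/(\beta+\gamma)}\Big\}.
$$
Appendix A.3 gives the choices of $b$ and $L$ in all three cases.

## 4 Conclusion

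We have determined how many covariate cells trimming bias correction can tolerate, for bounded outcomes and polynomial tails with $1<\gamma<2$. Under average smoothness, the answer is always fewer than $\sqrt n$. Under cellwise smoothness of any positive order, it is polynomially larger than under average smoothness, a distinction that the known-weight rate does not reveal.

Our estimator is tuned using $(\beta,\gamma,C_0)$ and the type of smoothness, and we have not derived its limiting distribution. Adaptive tuning remains open. So does the exact risk above the range (2), where monotonicity in $K$ shows that it is at least a negative power of $\log n$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

For $z=\sin^2t\in[0,1]$, we have $\Phi(\lambda)=\sin^2(Lt)/(L^2\sin^2t)$. Hence $\Phi(0)=1$, and
$$
0\le\Phi(\lambda)\le\min\{1,8d/(L\lambda)\}\qquad\text{for }0<\lambda\le8dL.
$$
Since $\Phi(0)=1$, we have $\Psi(\lambda)=\lambda\exp(\lambda)+O(\lambda^{d+1})$ at zero. Thus $\Psi^{(j)}(0)=j$ and $g(j)=0$ for $j\le d$.

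The degree of $\Psi$ is at most $dL$. The Chebyshev recurrence gives $|T_L|\le7^L$ on the complex disc of radius 3. Therefore $|\Psi|\le C_1^L$ on the circle $|\lambda|=8dL$, for some $C_1$ depending only on $d$. For $j\le dL$, Cauchy's inequality yields $|\Psi^{(j)}(0)|\le j!\,C_1^L/(8dL)^j\le C_1^L$.

Finally, $\lambda-\mathbb E[g(M)]=\exp(-\lambda)\Psi(\lambda)$. For $\lambda\le8dL$, this lies between $0$ and $d\lambda\Phi(\lambda)\le C\min\{\lambda,1/L\}$. For $\lambda>8dL$, we have
$$
|\Phi(\lambda)|^d\le(4z)^{dL}\le\exp(2zdL)=\exp(\lambda/4).
$$
So $\exp(-\lambda)|\Psi(\lambda)|\le C\lambda^d\exp(-3\lambda/4)\le C/\lambda\le C/L$, and here $1/L\le\lambda$. ∎

### A.2 Proof of Theorem 2

The three sample sizes sum to more than $n$ with probability at most $2/n$. This event adds at most $2/n$ to the mean squared error, which (3) absorbs. We may therefore analyze three independent Poisson samples, in which different cells are independent.

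**Step 1: Means.** Put $x_k=e_k/b$, $s_k=1/(1+x_k)$ and $\lambda_k=\bar np_k(e_k+b)$. The counts $N_k,V_k,W_k$ are independent Poisson variables with means $\lambda_k(1-s_k)$, $\lambda_ks_k$ and $\lambda_ks_k/b$. Define $\tilde p_k=p_k\mathbb E[g(M_k)]/\lambda_k$. By Lemma 1,
$$
|\tilde p_k|\le Cp_k,\qquad|\tilde p_k-p_k|\le\frac C{nL(e_k+b)},\qquad\Delta:=\sum_k|\tilde p_k-p_k|\le\frac{CK}{nLb}. \tag{4}
$$

Given $M_k$, the count $V_k$ is binomial with success probability $s_k$. On $M_k\ge d$, this gives $\mathbb E[H_{ik}|M_k]=(1-s_k)^is_k^{d-i}$. The factors $H_{ik}$ for $i\ge1$, and $g(M_k)(V_k/M_k-H_{0k})$, vanish when $N_k=0$. Also, $bW_k-V_k$ has mean zero and is independent of $\bar Y_k$.

Denote expectations by removing hats. Using $\lambda_ks_k=\bar nbp_k$, we obtain
$$
\begin{aligned}
A&=\sum_k\tilde p_k\{1-\kappa(x_k)\}m_k,&Q&=\sum_k(p_k-\tilde p_k),\\
v_i&=\sum_k\tilde p_kx_k^i\kappa(x_k),&y_i&=\sum_k\tilde p_kx_k^{i+1}\kappa(x_k)m_k.
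\end{aligned}\tag{5}
$$
Assumption 1 and $\gamma<2$ also give
$$
\sum_k\frac{p_k}{1+x_k}=\int_0^\infty\frac{G(bx)}{(1+x)^2}\,\mathrm dx\le Cb^{\gamma-1}. \tag{6}
$$

**Step 2: Variances.** Fix a cell and drop its index. Let $\hat s=V/M$, $\phi_i(s)=(1-s)^is^{d-i}$ and $F_i=M\phi_i(\hat s)$, for $0\le i\le2\ell+1$. Comparing $d$ draws with and without replacement gives $|MH_i-F_i|\le d^2$.

By Lemma 1, up to terms bounded by $CC_1^L$, the summands of $\hat v_i$, $\hat y_i$, $\hat A$ and $\hat Q$ are respectively
$$
F_i,\qquad F_{i+1}\bar Y,\qquad(bW-F_0)\bar Y,\qquad0.
$$
We show that each has variance at most $C(1+\lambda s^2)$.

Since $d-i\ge2$, we have $\phi_i(s)\le s$ and
$$
|\phi_i(\hat s)-\phi_i(s)|\le Cs|\hat s-s|+C|\hat s-s|^2.
$$
Given $M\ge1$, the second and fourth moments of $\hat s-s$ are at most $1/M$ and $C/M^2$. Therefore
$$
\mathbb V[F_i]\le2\lambda\phi_i(s)^2+2\mathbb E\big[M^2\{\phi_i(\hat s)-\phi_i(s)\}^2\big]\le C(1+\lambda s^2).
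$$
Also, $\mathbb V[bW]=b\lambda s\le2\lambda s^2$, because $s\ge b/2$.

Given the counts, $\bar Y-m$ has second moment at most $2/(N+1)$. For any function $F$ of the counts, it follows that
$$
\mathbb V[F\bar Y]\le2\mathbb V[F]+4\mathbb E[F^2/(N+1)].
$$
We have $0\le F_i\le N\hat s$ for $i\ge1$, and $|bW-F_0|\le|bW-V|+dN\hat s$. The claim now follows from
$$
\mathbb E\Big[\frac{N^2\hat s^2}{N+1}\Big]\le\mathbb E[M\hat s^2]\le1+\lambda s^2
$$
and
$$
\mathbb E\Big[\frac{(bW-V)^2}{N+1}\Big]\le2\lambda s\min\Big\{1,\frac1{\lambda(1-s)}\Big\}\le4(1+\lambda s^2).
$$
The last inequality is checked separately for $s\le1/2$ and $s>1/2$.

By (6), $\sum_k\lambda_ks_k^2\le Cnb^\gamma$. Let $Z$ be the largest absolute deviation of $\hat A$, $\hat Q$, the $\hat v_i$ and the $\hat y_i$ from their means. Summing over cells gives
$$
\mathbb E[Z^2]\lesssim\frac{b^{\gamma-2}}n+\frac{C_1^{2L}K}{n^2b^2}. \tag{7}
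$$

**Step 3: The design matrix.** Let $\rho(x)=(1,x,\dots,x^\ell)^{\mathrm T}$, so that
$$
\Gamma=\mathbb E[\hat\Gamma]=\sum_k\tilde p_kx_k\kappa(x_k)\rho(x_k)\rho(x_k)^{\mathrm T}.
$$
Define $\Lambda$ by $\Lambda^{\gamma-1}=2C_0^2$, and take $c_0\le\Lambda^{-2\ell-1}$. By Assumption 1, $e(X)/b$ falls in each of the disjoint intervals $I_j=[\Lambda^{2j},\Lambda^{2j+1}]$, $0\le j\le\ell$, with probability at least $b^{\gamma-1}$.

A nonzero polynomial of degree at most $\ell$ cannot have a zero in every $I_j$. By compactness, $\sum_j\min_{x\in I_j}\{a^{\mathrm T}\rho(x)\}^2\ge c$ for all unit vectors $a$. Hence the version of $\Gamma$ with $p_k$ in place of $\tilde p_k$ has smallest eigenvalue at least $cb^{\gamma-1}$.

Passing to $\tilde p_k$ changes each entry by at most $\Delta\le Cc_0b^{\gamma-1}$. For small $c_0$, together with (4)–(6), this gives
$$
\|\Gamma^{-1}\|\le Cb^{1-\gamma},\qquad|v_i|,\ |y_i|,\ |Q|\le Cb^{\gamma-1}. \tag{8}
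$$
The coordinates of $\xi=\Gamma^{-1}y$ are thus bounded by a constant, which we take as $C_2$.

**Step 4: Stochastic error.** If $Z\le cb^{\gamma-1}$ with $c$ small, then $\|\hat\Gamma^{-1}\|\le Cb^{1-\gamma}$ and
$$
\hat\Gamma^{-1}\hat y-\xi=\hat\Gamma^{-1}\{(\hat y-y)-(\hat\Gamma-\Gamma)\xi\}.
$$
Clipping does not increase the distance to $\xi$, so $\|\hat\xi-\xi\|\le CZb^{1-\gamma}$. If $Z>cb^{\gamma-1}$, the same inequality holds because $\hat\xi$ and $\xi$ are bounded. Set $\bar\theta=A+\sum_{i\le\ell}v_i\xi_i+Q\xi_0$. By (8),
$$
|\hat\theta-\bar\theta|\le CZ. \tag{9}
$$

**Step 5: Bias.** Let $v=(v_0,\dots,v_\ell)^{\mathrm T}$ and
$$
\omega(x)=1-\kappa(x)+x\kappa(x)\rho(x)^{\mathrm T}\Gamma^{-1}\{v+Q\rho(0)\}.
$$
Then $\bar\theta=\sum_k\tilde p_k\omega(x_k)m_k$. By (8) and the definition of $\Gamma$,
$$
|\omega(x)-1|\le C(1+x)^{-\ell-2},\qquad\sum_k\tilde p_k\{\omega(x_k)-1\}\rho(x_k)=Q\rho(0). \tag{10}
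$$
Let $\mu_\ell$ be the Taylor polynomial of $\mu$ of degree $\ell$ at zero. The identity in (10), together with $\theta_0=\sum_kp_k\mu(e_k)$, yields
$$
\begin{aligned}
\bar\theta-\theta_0={}&\sum_k\tilde p_k\{\omega(x_k)-1\}\{\mu(e_k)-\mu_\ell(e_k)\}\\
&+\sum_k(\tilde p_k-p_k)\{\mu(e_k)-\mu(0)\}\\
&+\sum_k\tilde p_k\omega(x_k)\{m_k-\mu(e_k)\}.
\end{aligned}
$$

In the first sum, $|\mu(e_k)-\mu_\ell(e_k)|\le Cb^\beta x_k^\beta$ and $\beta\le\ell+1$. By (4), (6) and (10), this sum is $O(b^{\beta+\gamma-1})$.

In the second sum, $|\mu(e_k)-\mu(0)|\le Ce_k^{\min\{\beta,1\}}$. By (4), this sum is $O(Kb^{\min\{\beta,1\}-1}/(nL))$.

The third sum vanishes under Assumption 2(b). Under Assumption 2(a), it would vanish with $p_k$ in place of $\tilde p_k$, because $\omega(x_k)$ depends on $k$ only through $e_k$. It is therefore $O(\Delta)$.

Combining these bounds with (4), (7) and (9) proves the theorem. ∎

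### A.3 Upper Bounds in Proposition 1 and Theorem 1

**Known weights.** Set $b=h_n$, $\hat Q=0$ and $x=e(X)/b$. Replace $\hat A$, $\hat v_i$ and $\hat y_i$ by the sample averages of
$$
DY\{1-\kappa(x)\}/e(X),\qquad x^i\kappa(x),\qquad DYx^i\kappa(x)/b.
$$
Their means are given by (5) with $\tilde p_k=p_k$, and their variances are $O(b^{\gamma-2}/n)$ by (6). Steps 3–5 then give risk $O(r_n)$.

**Unknown weights.** In each case below, $h_n\le b$, and $b\to0$ uniformly over (2). The second term of (3) satisfies
$$
\sqrt{b^{\gamma-2}/n}=b^{\beta+\gamma-1}(h_n/b)^{\beta+\gamma/2}\le b^{\beta+\gamma-1}. \tag{11}
$$
We check that the remaining terms are also $O(b^{\beta+\gamma-1})$, which is the asserted rate. In the definitions of $L$ and $b$, the constant $c$ is small and $C$ is large.

*Part (i).* Take $L=\lceil c\log K\rceil$ and $b=C\max\{h_n,(K/(nL))^{1/(\beta+\gamma)}\}$. Then $K\le c_0nLb^\gamma$, and the fourth term is $O(b^{\beta+\gamma-1})$. Since $C_1^L\lesssim K^{1/4}$, the third term is at most a constant times the fourth.

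*Part (ii).* Take $L=\lceil c\log(2+K/K_n^*)\rceil$ and $b=C\max\{h_n,(K/(nL))^{1/\gamma}\}$. Again $K\le c_0nLb^\gamma$, and the improved fourth term is $O(b^{\beta+\gamma-1})$. Moreover, $(b/h_n)^\gamma\ge\max\{1,K/K_n^*\}/L$. By (11), the third term divided by $b^{\beta+\gamma-1}$ is at most
$$
C_1^L\sqrt L\,(h_n/b)^{\gamma/2}\lesssim C_1^LL\,(2+K/K_n^*)^{-1/2}\lesssim1.
$$

*Part (iii).* Take $L=\lceil c\log n\rceil$ and $b=\max\{h_n,(K/(nL))^{1/(\beta+\gamma-1)}\}$. The improved fourth term is $K/(nL)\le b^{\beta+\gamma-1}$. Since $\beta>1$, this is at most $c_0b^\gamma$ for large $n$, as Theorem 2 requires. By (11), the third term divided by $b^{\beta+\gamma-1}$ is at most
$$
C_1^L\sqrt L\,b^{(\beta-1)/2}(h_n/b)^{\beta+\gamma/2}\le C_1^L\sqrt L\,h_n^{(\beta-1)/2}\to0.\qquad∎
$$

### A.4 Auxiliary Lemmas for the Lower Bounds

From now on, $Y\in\{-1,1\}$ when $D=1$, and $Y=0$ otherwise. A *design* is a list of cells, each with a mass, a weight and a mean, whose masses sum to some $S\ge1$. Dividing the masses by $S$ gives a distribution $P$.

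The *Poisson experiment* of a design consists of a Poisson$(2nS)$ number of draws from $P$. Its counts of the values of $(Y,D,X)$ are independent, and the counts in a given cell do not depend on $S$.

**Lemma 2. (Reduction to Testing)** *Consider two priors on designs, indexed by $\pm$. Suppose that under each prior, with probability $1-o(1)$, we have $P\in\mathcal P$ and $\pm(\theta_0-t_n)\ge\epsilon_n$, for common numbers $t_n$ and $\epsilon_n>0$. Suppose also that the two mixed Poisson experiments are within $1/4$ in total variation. Then, for large $n$, every estimator satisfies*
$$
\sup_{P\in\mathcal P}\mathbb P_P[|\hat\theta-\theta_0|\ge\epsilon_n]\ge1/3.
$$

*Proof.* The Poisson experiment contains at least $n$ draws with probability $1-o(1)$, uniformly in $S\ge1$. Apply the estimator to the first $n$ draws, and guess the prior from the sign of $\hat\theta-t_n$. The two error probabilities sum to at least $3/4$. Each is at most the displayed supremum plus $o(1)$. ∎

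We write $\|\tau\|$ for the total mass of $|\tau|$, and $\mathrm{Poi}(i;x)=\exp(-x)x^i/i!$.

**Lemma 3. (Moment Matching)** *Let $L\ge1$ be an integer.*

*(i) There is a signed measure $\tau$, whose support $\mathcal U$ consists of at most $L+2$ integers in $[1,10L^2]$, such that*
$$
\|\tau\|\le3,\qquad\int u^j\,\mathrm d\tau=0\quad(0\le j\le L),\qquad\int u^{-1}\,\mathrm d\tau\ge\frac3{10}.
$$

*(ii) If a signed measure $\nu$ on $[0,L/30]$ has vanishing moments of orders $1,\dots,L$, then*
$$
\sum_{i\ge1}i\,\Big|\int\mathrm{Poi}(i;x)\,\mathrm d\nu\Big|\le2^{-L}\|\nu\|.
$$

*Proof.* (i) For $|j|\le L$, let $u_j=2+8j^2$ and $w_j=\binom{2L}{L+j}/\binom{2L}L$. Define $\tau$ by
$$
\int f\,\mathrm d\tau=\sum_{|j|\le L}(-1)^jw_j\frac{f(1)-f(u_j)}{u_j-1}.
$$
If $f$ is a polynomial of degree at most $L$, the quotient is a polynomial in $j$ of degree less than $2L$. The sum is a multiple of its difference of order $2L$, and so it vanishes.

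Next, $\|\tau\|\le2\sum_{j\in\mathbb Z}(1+8j^2)^{-1}\le3$. Finally, $w_j/u_j$ decreases in $|j|$, so
$$
\int u^{-1}\,\mathrm d\tau=\sum_j(-1)^jw_j/u_j\ge\frac12-\frac2{10}.
$$

(ii) Expand $\mathrm{Poi}(i;x)=\sum_{j\ge i}(-1)^{j-i}\binom jix^j/j!$. For $i\ge1$, only terms with $j>L$ survive integration. Since $\sum_ii\binom ji\le4^j$ and $j!\ge(j/3)^j$, the left side is at most
$$
\|\nu\|\sum_{j>L}\Big(\frac{12L}{30j}\Big)^j\le2^{-L}\|\nu\|.\qquad∎
$$

### A.5 Lower Bounds in Proposition 1 and Theorem 1

We use the squared Hellinger distance $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is subadditive over products, its square root bounds total variation, and
$$
\mathsf H^2(P,P')\le\sum\frac{(P-P')^2}{P+P'}\le2\mathsf H^2(P,P'). \tag{12}
$$
Let $B_\pm^i$ be the law of $i$ independent signs with mean $\pm\eta$. Then $\mathsf H^2(B_+^i,B_-^i)\le2i\eta^2$.

We also use a standard interpolation fact. Suppose that finitely many points have disjoint open neighborhoods of radius $t\le1$. Any values of size at most $ct^\beta$ at these points, with $c$ small, are interpolated by a member of $\mathcal H^\beta$ that vanishes outside the neighborhoods. It suffices to add rescaled copies of one smooth bump.

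**Step 1: Background cells and the term $r_n$.** Take cells with weights $2^{-j}$, for $0\le j\le\lceil\log_2n\rceil+1$. Choose their masses so that the total mass at weights up to $2^{-j}$ is $2^{-j(\gamma-1)}$. These *background cells* have total mass one, and there are at most $K/4+3$ of them.

Assumption 1 holds for them. It continues to hold after both of the following changes, for any $\delta\in(0,1]$:

- Each background weight is increased by a factor of at most $5/4$.
- Cells of total mass at most $\delta^{\gamma-1}/2$ are added, all with weights at least $\delta/2$.

Indeed, we then have $S\le3/2$ and $G(x)\le2x^{\gamma-1}$. For $1/n\le x\le1$, we also have $G(x)\ge\frac23(2x/5)^{\gamma-1}\ge x^{\gamma-1}/4$.

Now use the background cells alone. Give mean $\pm\eta=\pm ch_n^\beta$ to the cell whose weight lies in $(h_n/2,h_n]$, and mean zero to the others. Both distributions belong to $\mathcal P_{\rm cell}$, they have the same weights, and $\pm\theta_0\asymp r_n$.

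The expected number of treated units in that cell is at most $2nh_n^\gamma$. So the squared Hellinger distance between the Poisson experiments is at most $4nh_n^\gamma\eta^2=4c^2$. For small $c$, Lemma 2 gives the lower bound of order $r_n$ for both classes, even with known weights. This completes the proof of Proposition 1.

**Step 2: Hidden cells.** Let $L\ge1$ and $\delta,\eta\in(0,1]$ be chosen below. Take $\tau$ and $\mathcal U$ from Lemma 3, and put
$$
K'=\lfloor K/2\rfloor,\qquad a=\frac1{300L},\qquad w=\frac{K'a}{2n\delta}.
$$
Add $K'$ *hidden cells* to the background. Each receives an independent random label $u\in\mathcal U$, and has
$$
\text{mass }\ \frac w{K'}(1+\delta u),\qquad\text{weight }\ e[u]=\frac{\delta u}{1+\delta u}\ge\frac\delta2.
$$
In the Poisson experiment, its treated count has mean $au\le L/30$. Its untreated count has mean $a/\delta$ for every label, and hence carries no information.

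**Step 3: Two priors that differ by a sign.** Suppose that $10L^2\delta\le1$. The hidden cells then have total mass at most $2w$. The points $e[u]$ are at most $1/2$ and at least $\delta/4$ apart.

If a background weight lies within $\delta/20$ of some $e[u]$, move it up to $e[u]+\delta/20$. This increases it by a factor of at most $5/4$. Give all background cells mean zero.

Let $\sigma$ be $u^{-1}\tau(\mathrm du)$, rescaled so that $\|\sigma\|=1$. Its moments of orders $1,\dots,L$ vanish, and $\int\mathrm d\sigma\ge1/10$. Under both priors, draw the labels from $|\sigma|$. Under prior $\pm$, give a hidden cell with label $u$ the mean $\pm\eta\operatorname{sign}\sigma(\{u\})$.

Then $\pm S\theta_0$ has prior mean $\eta w\int(1+\delta u)\,\mathrm d\sigma\ge\eta w/10$. Its standard deviation is at most $2\eta w/\sqrt{K'}$, and $K'\to\infty$. Provided that $S\le3/2$, we conclude that
$$
\pm\theta_0\ge\eta w/20\qquad\text{with probability }1-o(1). \tag{13}
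$$

Next we compare the two experiments. Let $\sigma^\pm$ be the positive and negative parts of $\sigma$, and put $\pi_i^\pm=\int\mathrm{Poi}(i;au)\,\mathrm d\sigma^\pm$. In one hidden cell, the treated count $i$ and the treated outcomes have joint law
$$
P_\pm(i,\cdot)=\pi_i^+B_\pm^i+\pi_i^-B_\mp^i.
$$
Both the difference and the sum of these laws factor:
$$
P_+-P_-=(\pi_i^+-\pi_i^-)(B_+^i-B_-^i),\qquad P_++P_-=(\pi_i^++\pi_i^-)(B_+^i+B_-^i).
$$
By (12) and Lemma 3(ii),
$$
\mathsf H^2(P_+,P_-)\le\sum_{i\ge1}|\pi_i^+-\pi_i^-|\,4i\eta^2\le4\eta^22^{-L}.
$$
The cells remain independent after mixing over the labels. For the two full experiments, this gives
$$
\mathsf H^2\le2K\eta^22^{-L}. \tag{14}
$$
Both (13) and (14) remain valid if we add nonrandom cells with mean zero, as long as $S\le3/2$.

**Step 4: Part (ii).** Let $\beta\le1$. In Step 3, take
$$
L=\lceil3\log_2(2+K/K_n^*)\rceil,\qquad\delta=\Big(\frac K{nL}\Big)^{1/\gamma},\qquad\eta=c\delta^\beta.
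$$
By (2), $L^2\delta\to0$. We have $w\asymp\delta^{\gamma-1}$ and $2w\le\delta^{\gamma-1}/2$, so Step 1 verifies Assumption 1. Interpolation with radius $\delta/20$ verifies Assumption 2(b). Moreover,
$$
K\eta^2\le c^2(K/K_n^*)^{1+2\beta/\gamma}\le c^22^L.
$$
For small $c$, the bounds (13) and (14) allow us to apply Lemma 2 with $\epsilon_n\asymp\delta^{\beta+\gamma-1}$. This is the second term in (ii).

**Step 5: Part (i).** Let $\beta\ge0$. In Step 3, take
$$
L=\lceil2\log_2K\rceil,\qquad\delta=\Big(\frac K{nL}\Big)^{1/(\beta+\gamma)},\qquad\eta=c.
$$
Because $(2\beta+4)/(\beta+\gamma)>2$, condition (2) again gives $L^2\delta\to0$. Now $w\asymp\delta^{\beta+\gamma-1}$ and $w\le\delta^{\beta+\gamma-1}/1200$.

The hidden means are of order one, so we dilute them. For $u\in\mathcal U$, put $q_u=|\sigma|(\{u\})+1/|\mathcal U|$. Add one cell with weight $e[u]$, mean zero and mass $\delta^{\gamma-1}q_u/8$. The design has at most $3K/4+L+5\le K$ cells for large $n$. Since $\sum_uq_u=2$, the total mass added to the background is at most $\delta^{\gamma-1}/2$. Thus Assumption 1 holds.

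By Chebyshev's inequality and a union bound, every label $u$ is drawn at most $K'q_u$ times, except with probability at most $|\mathcal U|^2/K'=o(1)$. When this holds,
$$
\big|\mathbb E[Y\,|\,e(X)=e[u],D=1]\big|\le\frac{2\eta wq_u}{\delta^{\gamma-1}q_u/8}\le c\delta^\beta\qquad\text{for all }u\in\mathcal U.
$$
The conditional mean is zero at all background weights. Interpolation with radius $\delta/20$ therefore verifies Assumption 2(a).

The right side of (14) is at most $2/K$. Lemma 2 applies with $\epsilon_n\asymp w\asymp\delta^{\beta+\gamma-1}$, which is the second term in (i).

**Step 6: Part (iii).** Following the idea of Zeng et al. (2024), we place the Poisson means of the hidden cells on a line and match moments along it. Return to Step 2 with the original background weights. Take $\delta=1$, $L=\lceil2\log_2K\rceil$ and a small constant $\eta$.

Choose $\mu\in\mathcal H^\beta$ with $|\mu|\le1$ and $\mu(x)=\eta(1-x)/x$ on $[1/2,1]$. Give every cell the mean prescribed by $\mu$, so that Assumption 2(b) holds. A hidden cell with label $u$ then has mean $\eta/u$. The hidden mass is at most $11L^2w\lesssim KL/n\to0$, so Assumption 1 holds as well.

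Under prior $\pm$, draw the labels from the probability measure $\nu_\pm=2\tau^\pm/\|\tau\|$. In a hidden cell, the numbers of treated units with $Y=1$ and $Y=-1$ are independent Poisson variables with means $a(u+\eta)/2$ and $a(u-\eta)/2$. They can be generated by splitting a Poisson$(a(u-\eta))$ count with fair coins, and adding an independent Poisson$(a\eta)$ count to the first part.

The measure $\nu_+-\nu_-$ annihilates polynomials of degree at most $L$. Apply Lemma 3(ii) to its image under $u\mapsto a(u-\eta)$. The total variation distance is then at most $2^{1-L}$ per cell, and at most $1/K$ overall.

Finally, for a constant $\theta_*$ contributed by the background,
$$
S\theta_0=\theta_*+\frac{\eta w}{K'}\sum_{k=1}^{K'}\Big(1+\frac1{u_k}\Big),\qquad S=1+\frac w{K'}\sum_{k=1}^{K'}(1+u_k),
$$
where $u_k$ is the label of the $k$th hidden cell. The prior mean of $S$ is the same under both priors and lies in $[1,3/2]$. The prior means of $S\theta_0$ differ by at least $\eta w/5$. Both variables have standard deviation $O(L^2w/\sqrt K)=o(w)$.

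Hence $\theta_0$ concentrates, within $o(w)$, at two values at least $2\eta w/15$ apart. Lemma 2 applies with
$$
\epsilon_n\asymp w\asymp\frac K{n\log K}\ge\frac K{n\log n}.
$$

In each part, taking the larger of this $K$-dependent bound and the bound from Step 1 proves the last assertion of Theorem 1. The lower bounds on $\mathsf R$ follow. ∎
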